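# Tomography of Non-Interacting Fermion States from Three Measurement Bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many measurement bases are needed to determine every state of $n$ non-interacting fermions in $m$ modes. For $m\ge 50$ and $3\le n\le m-3$, we show that the answer is exactly three. Earlier methods need a number of bases that grows with the system, and even a single particle needs four. Our proof rests on the fact that two states which remain indistinguishable as they move must move at the same speed, up to phaseshifters. We also show that two randomly chosen bases suffice to learn any given state in polynomial time.

## 1 Introduction

An experiment on fermions typically ends with a snapshot: a detector at each of $m$ modes reports whether a particle is there. Before the snapshot, the experimenter may send the particles through a network of beamsplitters and phaseshifters. Such a network is an $m\times m$ unitary matrix, and we call it a *measurement basis*. Taking another snapshot only means repeating the experiment, whereas changing the basis means reconfiguring the apparatus.

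Aaronson and Grewal [AG23] showed how to learn a state of $n$ non-interacting fermions (a Slater determinant) using $O(m)$ bases. They observed that one basis is not enough, and suggested that $O(n)$ might be. We ask for the exact number.

For $n=1$, this is the finite-dimensional *Pauli problem*, and the answer is four for all $m\ge5$ [CHST15]. Since the state has $2n(m-n)$ real parameters, one might expect more particles to need more bases. Our main result is that they need fewer.

**Theorem 1.1 (Main result).** *Let $m\ge50$ and $3\le n\le m-3$. For almost every triple of measurement bases, no two distinct states of $n$ non-interacting fermions in $m$ modes have the same outcome distributions in all three bases. Conversely, for every pair of bases, there are two orthogonal such states with the same outcome distributions in both.*

A single triple works for all states, including states chosen adversarially after the triple is fixed. The theorem concerns exact distributions and gives no polynomial bound on the number of copies. If the state is fixed before the bases are drawn, however, we can learn it efficiently and save one more basis.

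**Theorem 1.2.** *Let $3\le n\le m-3$. There is an algorithm that draws two measurement bases at random, before seeing any outcomes, and has the following guarantee. For every state $|\Psi\rangle$ of $n$ non-interacting fermions in $m$ modes, it uses $\mathrm{poly}(m,1/\epsilon,1/\delta)$ copies and time, and with probability at least $1-\delta$ it outputs a non-interacting fermion state within trace distance $\epsilon$ of $|\Psi\rangle$.*

Two bases are optimal here, since one basis, random or not, cannot detect phaseshifters acting on its own modes.

### 1.1 Main Ideas

A non-interacting fermion state is specified by its *kernel matrix* $K$, a rank-$n$ projector on $\mathbb C^m$. Measuring in the basis $V$ reveals the principal minors of $VKV^\dagger$. The algorithm of [AG23] uses only the diagonal entries, which give $m-1$ numbers per basis. By invariance of domain, determining every state in this way takes at least $2n(m-n)/(m-1)$ bases. We must therefore use correlations between modes, which are nonlinear in $K$.

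Our plan is to count dimensions. The pairs $(K,K')$ that one basis confuses have roughly half the dimension of the space of all pairs. Two half-dimensional sets in general position can meet, but three cannot. Unfortunately, a change of basis rotates $K$ and $K'$ together, so it does not put these sets in general position. We need a bound within each orbit of the unitary group. Moreover, the naive bound is false there: if $K$ and $K'$ share most of their range, the shared part can contribute many parameters while hardly affecting whether the pair is confused.

We remove those parameters by passing to the product of reflections
$$W=(2K-I)(2K'-I).$$
We show that when a confused pair moves, its two members have the same speed, once we discount the motion due to phaseshifters. The difference of squared speeds turns out to be a nondegenerate quadratic form on the conjugacy class of $W$. Such a form cannot vanish on a subspace of more than half the dimension, which gives the bound we want.

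This argument handles every pair except those for which $W$ is nearly $-I$ or nearly $I$. In the first case, the states are nearly complementary, and we compare their speeds mode by mode. In the second, they differ in a single orbital. This is the case that defeats three bases when $n=1$, and we show that two shared particles supply the missing constraints.

For Theorem 1.2, we use two bases that are very close together. Their statistics give the correlations and their first derivatives, from which we recover the kernel matrix in closed form.

### 1.2 Related Work

The copy complexity of fermionic tomography has been studied extensively, both with single-copy measurements [AG23, OG22, BMEL24, CZ26] and with entangled ones [CFG+26]. The best earlier bound we know on the number of bases comes from treating $K/n$ as a rank-$n$ density matrix, for which $O(n)$ bases suffice [BDK16]. One can also trade measurement settings for ancillary modes [TMHC23]. We use no ancillas.

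The single-particle problem is surveyed by Carmeli et al. [CHST15]. Wright conjectured that three bases suffice in every finite dimension. This was refuted by Moroz and Perelomov [MP94], following an argument of Gromov, and the results of [HMW13] extend the refutation to all $m\ge5$. Four bases suffice, by work of Mondragon and Voroninski [MV13] and Jaming [Jam14]. Thus, Theorem 1.1 says that the analogue of Wright's conjecture becomes true for three or more fermions. Counting dimensions to prove injectivity is standard in this area [BCE06, MV13]. Our contribution is to bound the dimensions that arise for fermions.

#### 1.2.1 Determinantal Point Processes

The outcome of a measurement is a determinantal point process, so the ambiguity left by one basis is the ambiguity of a matrix given its principal minors. Loewy [Loe86] showed that, for irreducible matrices without rank-one cuts, this consists of diagonal similarity and transposition. Al Ahmadieh [AlA23] described a further operation along cuts, and Chatterjee, Ghosh, Gurjar, and Raj [CGGR24] proved that these operations account for everything. We rely on their theorem. Villacis [Vil26] studies the same ambiguity for projectors. These works all concern a single basis.

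Our algorithm reads products of entries around triangles from $3\times3$ minors, a standard step in principal minor assignment (see, e.g., [RKT15]).

## 2 Preliminaries

We write $\mathrm i$ for the imaginary unit, $e_1,\dots,e_m$ for the standard basis vectors, and $x_+=\max(x,0)$. Matrices carry the real inner product $\langle X,Y\rangle=\operatorname{Re}\operatorname{tr}(X^\dagger Y)$, with norm $\|\cdot\|$. The spectral norm is $\|\cdot\|_2$. All projectors are orthogonal, and "almost every" refers to Haar measure.

### 2.1 Problem Setup

An $m\times n$ matrix $A$ with orthonormal columns describes the state $\sum_{|S|=n}\det(A_S)|S\rangle$, where $A_S$ consists of the rows in $S$. Up to global phase, these states correspond bijectively to the rank-$n$ projectors $K=AA^\dagger$. In the basis $V$, the probability that all modes in a set $S$ are occupied is the principal minor of $VKV^\dagger$ on $S$ [AG23].

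Call two Hermitian matrices *equivalent*, written $K\sim K'$, if their corresponding principal minors are equal. The basis $V$ *confuses* $K$ and $K'$ if $VKV^\dagger\sim VK'V^\dagger$. By inclusion–exclusion, this happens exactly when the outcome distributions agree. A list of bases confuses a pair if each basis in it does.

Since $K\sim K'$ if and only if $I-K\sim I-K'$, we may assume $n\le m/2$ when proving Theorem 1.1.

### 2.2 Pairs of Projectors

Let $K,K'$ be rank-$n$ projectors, and put $R=2K-I$, $R'=2K'-I$, and $W=RR'$. By Jordan's lemma, $\mathbb C^m$ is an orthogonal sum of planes and lines that are invariant under both projectors.

On each plane, $K$ and $K'$ project onto lines at an angle $\theta\in(0,\pi/2)$, and $W$ has eigenvalues $e^{\pm2\mathrm i\theta}$. On each line, either $K=K'$ and $W=1$, or $K\ne K'$ and $W=-1$. The lines of the latter kind span
$$E_+=\operatorname{im}K\cap\ker K',\qquad E_-=\ker K\cap\operatorname{im}K'.$$
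Because the ranks agree, $E_+$ and $E_-$ have the same complex dimension $s$. Hence $n$ and the spectrum of $W$ determine the pair up to simultaneous unitary conjugation.

We call a pair with $K\neq K'$

- *typical* if every eigenvalue of $W$ has multiplicity at most $m-4$;
- *nearly complementary* if $2s\ge m-3$;
- *adjacent* if $K-K'$ has rank two.

For $m\ge7$, these cases are exhaustive. Indeed, an eigenvalue of multiplicity at least $m-3>m/2$ must be $\pm1$. If it is $1$, then the rank of $K-K'$ is even, positive, and at most three.

### 2.3 Counting Dimensions

The sets we consider are semialgebraic, and their dimensions are real dimensions. We use the following standard facts about a semialgebraic map [BCR98]. It does not increase dimension, and the dimension of its domain is at most that of its image plus the largest dimension of a fiber. It has a semialgebraic section over its image. Finally, its domain splits into finitely many smooth semialgebraic manifolds, on each of which the map is smooth and has constant rank, equal to the dimension of the image of that piece.

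The next lemma is an elementary form of Kleiman's general position principle [Kle74].

**Lemma 2.1.** *Let $\mathcal M$ be a semialgebraic set of matrices, or tuples of matrices, that is invariant under unitary conjugation. Let $\mathcal Y_1,\dots,\mathcal Y_b\subseteq\mathcal M$ be semialgebraic, and suppose that $\mathcal Y_l$ has codimension at least $c_l$ in every orbit that it meets. If $\sum_l c_l>\dim\mathcal M$, then for almost every $(V_1,\dots,V_b)$ there is no $x\in\mathcal M$ with $V_lxV_l^\dagger\in\mathcal Y_l$ for all $l$.*

*Proof.* Fix $x$. The fibers of $V\mapsto VxV^\dagger$ are cosets of one subgroup, so $\{V:VxV^\dagger\in\mathcal Y_l\}$ has dimension at most $m^2-c_l$. The offending tuples $(x,V_1,\dots,V_b)$ therefore have dimension at most $\dim\mathcal M+bm^2-\sum_lc_l<bm^2$. Their projection to $U(m)^b$ has measure zero. ∎

We also use the fact that a subspace on which a real quadratic form of rank $\rho$ vanishes has codimension at least $\rho/2$.

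## 3 Two Fixed Bases Do Not Suffice

We begin with the easy half of Theorem 1.1. The case $n=1$ is [CHST15, Proposition 1].

**Lemma 3.1.** *Let $1\le n\le m-1$. Any two bases $V_1,V_2$ confuse some pair of orthogonal states.*

*Proof.* Let $f_l=V_l^\dagger e_1$, and let $E$ be a complex plane containing $f_1$ and $f_2$. On the Bloch sphere of $E$, choose antipodal points $x,y$ whose axis is perpendicular to the Bloch vectors of both $f_1$ and $f_2$. Choose a rank-$(n-1)$ projector $P$ with range in $E^\perp$, and set
$$K=P+xx^\dagger,\qquad K'=P+yy^\dagger.$$
The corresponding states are orthogonal, since $Ky=0$.

The reflection $I-2f_lf_l^\dagger$ fixes $E^\perp$ and rotates the Bloch sphere by $\pi$ about $f_l$. It therefore conjugates $K$ to $K'$. In the basis $V_l$, this reflection is $\operatorname{diag}(-1,1,\dots,1)$, so it preserves principal minors. ∎

## 4 Three Fixed Bases Suffice

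Throughout this section, $m\ge50$. We first compare the speeds of equivalent matrices, and then treat the three kinds of pairs in turn.

### 4.1 Equivalent Matrices Move at the Same Speed

Suppose that, for some partition of the indices into two parts, both off-diagonal blocks of a matrix have rank one. A *cut-transpose* is the operation
$$\begin{pmatrix}B&pq^T\\p'q'^T&C\end{pmatrix}\longmapsto\begin{pmatrix}B&pp'^T\\qq'^T&C^T\end{pmatrix}.$$
A matrix is *irreducible* if the directed graph of its nonzero entries is strongly connected.

**Theorem 4.1 ([CGGR24, Theorem 1.1]).** *If two irreducible $r\times r$ matrices have the same principal minors, then fewer than $2r$ cut-transposes turn the first into a matrix that is diagonally similar to the second or to its transpose.*

We need a Hermitian version. Suppose that, for a partition into two possibly empty parts, a Hermitian matrix has the form
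$$L=\begin{pmatrix}B&uv^\dagger\\vu^\dagger&C\end{pmatrix}.\tag{1}$$
A *twist* replaces $v$ and $C$ by their entrywise complex conjugates.

**Lemma 4.2.** *If $K\sim K'$, then $K'$ is obtained from $K$ by at most $2m$ twists, followed by conjugation by a diagonal unitary.*

*Proof.* The minors of orders one and two give $|K_{ij}|=|K'_{ij}|$, so the two matrices split into irreducible blocks on the same index sets. A twist of one block is a twist of the whole matrix: put the other indices in the first part and pad $u$ with zeros. We may therefore assume irreducibility and apply Theorem 4.1.

Let $L$ be as in (1), and let $D=D_1\oplus D_2$ be invertible and diagonal. Apply a cut-transpose to $DLD^{-1}$, using
$$p=D_1u,\quad q=D_2^{-1}\bar v,\quad p'=D_2v,\quad q'=D_1^{-1}\bar u.$$
The result is the twist of $L$, conjugated by $D_1\oplus D_2^{-1}$. Any other factorization of the blocks changes the result by a diagonal similarity. Transposing a Hermitian matrix is also a twist, with empty first part.

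By induction, $K'=DLD^{-1}$ for some diagonal $D$ and some $L$ obtained from $K$ by at most $2m$ twists. Both $K'$ and $L$ are Hermitian, so $|D_{ii}|=|D_{jj}|$ whenever $L_{ij}\ne0$. By irreducibility, $D$ is a multiple of a unitary. ∎

Phaseshifters move a Hermitian matrix $L$ in the directions $\mathrm i[\Lambda,L]$, where $\Lambda$ is real and diagonal. Call these directions *vertical*. They form a space of dimension at most $m-1$. Call a Hermitian matrix $H$ *horizontal* at $L$ if it is orthogonal to this space. Equivalently,
$$\operatorname{Im}(LH)_{jj}=0\quad\text{for all }j.\tag{2}$$

Given a smooth curve $L(t)$ of Hermitian matrices, let $L=L(0)$, and let $H$ be the horizontal part of $\dot L(0)$. The *profile* of the curve is the list
$$(H^2)_{jj},\qquad\operatorname{Re}(LH^2)_{jj}\qquad(1\le j\le m).$$
The profile determines the horizontal speed $\|H\|$. It is unchanged if we conjugate $L(t)$ by a smooth curve $D(t)$ of diagonal unitaries, since this just conjugates $L$ and $H$ by $D(0)$.

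**Lemma 4.3.** *Let $L(t)$ have the form (1), with $B,C,u,v$ smooth in $t$. Then $L(t)$ and its twist have the same profile.*

*Proof.* Conjugating $L(t)$ by diagonal unitaries also conjugates its twist by diagonal unitaries. Using $e^{-\mathrm it\Lambda}$, we may therefore assume that $\dot L$ is horizontal. (All quantities are evaluated at $t=0$.) Summing (2) over the first part gives
$$\|u\|^2\operatorname{Im}(v^\dagger\dot v)=\|v\|^2\operatorname{Im}(u^\dagger\dot u).$$
Multiplying both $u(t)$ and $v(t)$ by $e^{\mathrm i\theta t}$ leaves $L(t)$ unchanged and conjugates its twist by diagonal unitaries. It adds $\theta\|u\|^2$ to $\operatorname{Im}(u^\dagger\dot u)$ and $\theta\|v\|^2$ to $\operatorname{Im}(v^\dagger\dot v)$. By the last display, one choice of $\theta$ makes both $u^\dagger\dot u$ and $v^\dagger\dot v$ real.

Put $F=\dot vu^\dagger+v\dot u^\dagger$. The top-left blocks of $L\dot L$, $\dot L^2$, and $L\dot L^2$ are
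$$B\dot B+uv^\dagger F,\qquad \dot B^2+F^\dagger F,\qquad B(\dot B^2+F^\dagger F)+uv^\dagger(F\dot B+\dot CF).$$
They depend on $v$ and $C$ only through the scalars
$$v^\dagger v,\quad v^\dagger\dot v,\quad\dot v^\dagger\dot v,\quad v^\dagger\dot Cv,\quad v^\dagger\dot C\dot v,$$
each of which the twist conjugates. The first four are real. The fifth occurs only in the third block, as a coefficient of $uu^\dagger$, whose diagonal is real. Thus the twist preserves the first two blocks and the real part of the diagonal of the third.

The entrywise conjugate of the twisted matrix is obtained from $L$ by conjugating $u$ and $B$. So the same argument, with the parts exchanged, applies to the bottom-right blocks. It follows that the twisted curve has horizontal velocity and the same profile. ∎

**Theorem 4.4.** *Every semialgebraic set of equivalent pairs splits into finitely many smooth semialgebraic manifolds with the following property. If $(K(t),K'(t))$ is a smooth curve in one of these manifolds, then $K(t)$ and $K'(t)$ have the same profile.*

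*Proof.* Lemma 4.2 involves only finitely many sequences of partitions. Divide the pairs according to a sequence that works for them. On each piece, choose the vectors in the twists and the final diagonal unitary as semialgebraic functions of the pair. Subdivide into manifolds on which these functions are smooth, and apply Lemma 4.3 to each twist. ∎

### 4.2 Typical Pairs

We now turn the equality of speeds into a dimension bound.

**Lemma 4.5.** *Let $\mathcal C$ be a conjugacy class of $U(m)$. The matrices $W\in\mathcal C$ that arise from equivalent pairs of rank-$n$ projectors form a set of dimension at most $\frac12\dim\mathcal C+m-1$.*

*Proof.* By Section 2.2, the pairs with $W\in\mathcal C$ form at most one orbit. Split the equivalent pairs in this orbit as in Theorem 4.4, and refine so that $(K,K')\mapsto W$ has constant rank on each piece. Let $T$ be the tangent space to a piece at $(K,K')$. We must bound the dimension of its image under the derivative of this map.

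We have
$$\|[\Lambda,K]\|^2=\sum_{i,j}(\Lambda_{ii}-\Lambda_{jj})^2|K_{ij}|^2=\|[\Lambda,K']\|^2.$$
Hence $\mathrm i[\Lambda,K]\mapsto\mathrm i[\Lambda,K']$ is a well-defined linear isometry between the vertical spaces. Let $T_0$ consist of the vectors $(\dot K,\dot K')\in T$ whose vertical parts correspond under this isometry. It has codimension at most $m-1$ in $T$. The horizontal parts have equal norms by Theorem 4.4, so $\|\dot K\|=\|\dot K'\|$ on $T_0$.

Every vector in $T$ has the form $([X,K],[X,K'])$ with $X$ anti-Hermitian, and its image is $[X,W]$. Since $\|[X,K]\|=\frac12\|X-RXR\|$,
$$Q(X):=\|[X,K]\|^2-\|[X,K']\|^2=\tfrac12\langle X,\;R'XR'-RXR\rangle.$$
The map $X\mapsto R'XR'-RXR$ is self-adjoint on the anti-Hermitian matrices. Its kernel consists exactly of those $X$ that commute with $RR'=W$. Therefore $Q$ descends to a nondegenerate quadratic form on the tangent space $\{[X,W]\}$ of $\mathcal C$.

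This form vanishes on the image of $T_0$, so that image has dimension at most $\frac12\dim\mathcal C$. The image of $T$ has at most $m-1$ further dimensions. ∎

**Lemma 4.6.** *Almost every triple of bases confuses no typical pair.*

*Proof.* Fix one of the finitely many lists $\mu_1,\mu_2,\ldots\le m-4$ of eigenvalue multiplicities. Let $\mathcal M$ be the set of matrices $W=RR'$ with these multiplicities. Each conjugacy class in $\mathcal M$ has dimension
$$d=m^2-\sum_j\mu_j^2\ge m^2-(m-4)^2-4^2=8m-32.$$
The spectrum depends on at most $m/2$ angles, so $\dim\mathcal M\le d+m/2$. By Lemma 4.5, the matrices arising from equivalent pairs have codimension at least $d/2-(m-1)$ in each class. Finally,
$$3\left(\frac d2-m+1\right)-\left(d+\frac m2\right)=\frac{d-7m+6}{2}\ge\frac{m-26}{2}>0,$$
so Lemma 2.1 applies. ∎

### 4.3 Nearly Complementary Pairs

When $K'=I-K$, we have $W=-I$, and equality of total speeds says nothing. Here we use the second half of the profile.

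**Lemma 4.7.** *Almost every triple of bases confuses no nearly complementary pair.*

*Proof.* Fix $s\ge(m-3)/2$, put $q=m-2s$, and let $\mathcal M$ be the set of pairs with this value of $s$. Choosing $E_+$ and $E_-$ takes $m^2-2s^2-q^2$ parameters. Each of the two projectors on the remaining space takes at most $q^2/2$ more. Hence $\dim\mathcal M\le m^2-2s^2$.

Fix an orbit in $\mathcal M$, and split its equivalent pairs as in Theorem 4.4. Let $T$ be the tangent space to a piece at $(K,K')$. For a linear map $Z:E_+\to E_-$, extended by zero on $E_+^\perp$, the generator $Z-Z^\dagger$ produces the velocity
$$(\dot K,\dot K')=(Z+Z^\dagger,\,-Z-Z^\dagger).$$
These velocities form a $2s^2$-dimensional subspace $U$ of the tangent space to the orbit.

On $U$ we have $K\dot K=Z^\dagger$ and $K'\dot K'=-Z$. By (2), both velocities are horizontal if the diagonal of $Z$ is real. Since $\operatorname{tr}Z=0$, this imposes at most $m-1$ linear conditions. Let $T_1$ be the subspace of $T\cap U$ on which they hold. We also have $K\dot K^2=Z^\dagger Z$ and $K'(\dot K')^2=ZZ^\dagger$. So, for every real diagonal $\Lambda$, Theorem 4.4 gives
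$$\operatorname{tr}\bigl(\Lambda(Z^\dagger Z-ZZ^\dagger)\bigr)=0\quad\text{on }T_1.\tag{3}$$

We can choose $\Lambda$ so that its compression to $E_+$ has distinct eigenvalues. To see this, take an $m\times s$ isometry onto $E_+$, and select $s$ rows that form an invertible matrix $B$. Give $\Lambda$ the entries $\lambda,\lambda^2,\dots,\lambda^s$ on those rows and zero elsewhere. The compression is $B^\dagger\operatorname{diag}(\lambda,\dots,\lambda^s)B$. By Courant–Fischer, its $j$th largest eigenvalue is $\Theta(\lambda^j)$ as $\lambda\to0^+$.

Let $\alpha_i$ and $\beta_j$ be the eigenvalues of the compressions of $\Lambda$ to $E_+$ and $E_-$. In the corresponding eigenbases, the form in (3) is $\sum_{i,j}(\alpha_i-\beta_j)|Z_{ji}|^2$. At most $s$ coefficients vanish, so its real rank is at least $2(s^2-s)$. Hence $T_1$ has codimension at least $s^2-s$ in $U$.

It follows that $T\cap U$ has codimension at least $s^2-s-(m-1)$ in $U$. The equivalent pairs therefore have at least this codimension in the orbit. Since $s\ge(m-3)/2$,
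$$3(s^2-s-m+1)-(m^2-2s^2)\ge\frac{m^2-48m+75}{4}>0,$$
and Lemma 2.1 applies. ∎

### 4.4 Adjacent Pairs

This is the only case that needs $n\ge3$. We will see that the particles shared by an equivalent adjacent pair must have a kernel matrix that is real on a large subspace. We first count how many conditions this imposes.

Set
$$N=m-2,\qquad k=n-1,\qquad d=k(N-k),\qquad w_i=\min(i,k,N-i).$$
Our assumption $3\le n\le m/2$ gives $2\le k\le N/2$. The sequence $w_i$ is concave and satisfies $w_i=w_{N-i}$ and $\sum_{i=1}^{N-1}w_i=d$. The rank-$k$ projectors on $\mathbb C^N$ form a manifold of dimension $2d$.

**Lemma 4.8.** *Let $1\le r\le N$. Among rank-$k$ projectors on $\mathbb C^N$, those whose top-left $r\times r$ block is real have codimension at least*
$$\sum_{i=1}^{r-1}w_i=d-\sum_{i=1}^{N-r}w_i.$$

*Proof.* Suppose that the block has eigenvalues $1$ and $0$ with multiplicities $\alpha$ and $\beta$. Apply Jordan's lemma to the projector and the coordinate projector. The range and kernel of the former meet the last $N-r$ coordinates in subspaces of complex dimensions
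$$\alpha'=k-r+\beta,\qquad\beta'=N-k-r+\alpha.$$
Thus $\alpha\ge\alpha_0:=(r+k-N)_+$ and $\beta\ge\beta_0:=(r-k)_+$.

The same decomposition shows that the projectors with a given block form one orbit of $I\oplus U(N-r)$, with stabilizer $U(\alpha')\times U(\beta')$. Counting the real symmetric blocks with these multiplicities, and then the orbit, gives dimension at most
$$\binom{r+1}2-\binom{\alpha+1}2-\binom{\beta+1}2+(N-r)^2-\alpha'^2-\beta'^2.$$
This is largest at $(\alpha_0,\beta_0)$. At that point,
$$r^2-\alpha_0^2-\beta_0^2+(N-r)^2-\alpha'^2-\beta'^2=r^2+(N-r)^2-(r-k)^2-(N-r-k)^2=2d.$$
Subtracting, the codimension is at least
$$\binom r2-\binom{\alpha_0}2-\binom{\beta_0}2=\sum_{i=1}^{r-1}\bigl(i-(i+k-N)_+-(i-k)_+\bigr)=\sum_{i=1}^{r-1}w_i.\qquad∎$$

**Lemma 4.9.** *Let $3\le n\le m/2$. Almost every triple of bases confuses no adjacent pair.*

*Proof.* An adjacent pair has the form $K=P+xx^\dagger$, $K'=P+yy^\dagger$, where $P$ is a rank-$k$ projector with $Px=Py=0$. Let $\Delta$ be the positive multiple of $K-K'$ whose nonzero eigenvalues are $\pm1$. The possible matrices $\Delta$ form one orbit $\mathcal D$, and the possible pairs $(\Delta,P)$ form one orbit $\mathcal M$, with
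$$\dim\mathcal D=4m-6,\qquad\dim\mathcal M=4m-6+2d.$$
If $K\sim K'$, then $|x_i|=|y_i|$ and $|K_{ij}|=|K'_{ij}|$. Therefore
$$\Delta_{ii}=0,\qquad\operatorname{Re}(\bar P_{ij}\Delta_{ij})=0\qquad\text{for all }i,j.\tag{4}$$

*Conditions on $\Delta$.* Write a zero-diagonal $\Delta\in\mathcal D$ as $ff^\dagger-gg^\dagger$. Then $|f_i|=|g_i|$. After conjugating by a diagonal unitary, we may take $g=\bar f$, so that
$$\Delta_{ij}=2\mathrm i\operatorname{Im}(f_i\bar f_j).\tag{5}$$
Let $z$ be the number of zero entries of $f$. Group the other indices into $c\ge2$ classes according to $\arg f_i$ modulo $\pi$. Then $\Delta_{ij}\ne0$ exactly when $i$ and $j$ lie in different classes. So the *type* $(z,c)$ depends only on $\Delta$.

Fix the zero set and the classes. Every corresponding $\Delta$ is obtained by choosing $m-z$ signed lengths and $c$ angles for $f$, normalizing (5), and applying $m-z$ phases. The group $GL_2^+(\mathbb R)\times U(1)$ acts freely on these choices without changing $\Delta$. Its first factor acts on all the $f_i\in\mathbb R^2$, and its second shifts all the phases. Hence each type has dimension at most $2(m-z)+c-5$. Its codimension in $\mathcal D$ is at least
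$$m-1+t,\qquad\text{where }t:=m-c+2z\ge0.\tag{6}$$

*Conditions on $P$.* Fix $\Delta$ in the form (5), and let $F\subset\mathbb R^m$ be spanned by $\operatorname{Re}f$ and $\operatorname{Im}f$. Then $P$ is a projector on the complexification of $F^\perp\cong\mathbb R^N$. Let $J$ contain one index from each class. By (4), $P_{ij}$ is real for all $i,j\in J$. Since $P$ annihilates $F$, the number $u^TPu'$ is real for all $u,u'$ in the orthogonal projection $U$ of $\mathbb R^J$ onto $F^\perp$.

We claim that $\dim U\ge N-h$, where $h=(t-1)_+$. Note that $\dim U=c-\dim(F\cap\mathbb R^J)$. There are three cases.

- If $c=m$, then $U=F^\perp$.
- If some class has two elements, then $F\not\subset\mathbb R^J$. Hence $N-\dim U\le m-c-1\le t-1$.
- Otherwise $z\ge1$, and $N-\dim U\le m-c\le t-2$.

This proves the claim. Define $\varphi(h)=\sum_{i=1}^h(w_i-1)$. If $t\le N-1$, then (6) and Lemma 4.8 show that the solutions of (4) of this type have codimension in $\mathcal M$ at least
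$$(m-1+t)+\Bigl(d-\sum_{i=1}^hw_i\Bigr)=m-1+d+(t-h)-\varphi(h).\tag{7}$$

*Combining the three bases.* There are finitely many ways to assign a type to each basis. Fix one, with parameters $t_l,h_l$ for $l=1,2,3$. If $\sum_lt_l>N-1=m-3$, then the codimensions in (6) sum to more than $\dim\mathcal D$, and we apply Lemma 2.1 to $\mathcal D$.

Suppose instead that $\sum_lt_l\le N-1$. We have
$$\varphi(N-1)=d-(N-1)=(k-1)(N-k-1)>0.\tag{8}$$
The sum of the three bounds (7), minus $\dim\mathcal M$, equals
$$\Bigl(\varphi(N-1)-\sum_l\varphi(h_l)\Bigr)+\sum_l(t_l-h_l).\tag{9}$$

The sum of $h$ consecutive terms of $w_1,\dots,w_{N-1}$ is a concave function of the starting position, with equal values at the two ends. It is therefore smallest for the first $h$ terms. Thus $\varphi$ is superadditive on $\{0,\dots,N-1\}$. It is also nondecreasing, so the first term of (9) is nonnegative.

If some $t_l$ is positive, then the second term of (9) is positive. If every $t_l$ is zero, then the first term is positive by (8). In both cases, Lemma 2.1 applies to $\mathcal M$. ∎

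### 4.5 Completing the Proof

*Proof of Theorem 1.1.* Assume $n\le m/2$. Every pair of distinct states is typical, nearly complementary, or adjacent. By Lemmas 4.6, 4.7, and 4.9, almost every triple of bases confuses none of them. The converse is Lemma 3.1. ∎

Lemmas 4.6 and 4.7 hold for every $n$. Also, since $4(m-1)>4m-6$, the bound (6) alone shows that almost every list of four bases confuses no adjacent pair. So for $m\ge50$ and $n\in\{2,m-2\}$, the minimum number of bases is three or four.

## 5 Learning Algorithm

We now give the algorithm for Theorem 1.2. Let $V$ be Haar-random, and put $L=VKV^\dagger$. Our bases are $V$ and $e^{\eta X}V$, where $\eta,\kappa>0$ are small and
$$X=\sum_{j=2}^m(e_je_1^\dagger-e_1e_j^\dagger)+\mathrm i\kappa\,(e_2e_3^\dagger+e_3e_2^\dagger).$$
The first term couples mode $1$ to all the others, and lets us recover $L$ up to complex conjugation. The second term resolves that ambiguity.

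For distinct $i,j\ge2$, define $z_i=L_{i1}$ and $\tau_{ij}=\bar z_iL_{ij}z_j$. The one- and two-mode correlations in the first basis give the diagonal of $L$ and the squared magnitude of every entry. The three-mode correlations then give $\operatorname{Re}\tau_{ij}$, because the minor on $\{1,i,j\}$ is
$$L_{11}L_{ii}L_{jj}-L_{11}|L_{ij}|^2-L_{ii}|z_j|^2-L_{jj}|z_i|^2+2\operatorname{Re}\tau_{ij}.$$

Comparing the two bases approximates the derivatives of $\frac12L_{ii}$ and $\frac12|L_{ij}|^2$ in the direction $[X,L]$. When $\kappa=0$, these derivatives are
$$a_i=\operatorname{Re}z_i,\qquad b_{ij}=\operatorname{Re}\bigl(L_{ij}(\bar z_i+z_j)\bigr).$$
We call these numbers, together with the exact quantities from the first basis, the *ideal data*.

Write $1/z_i=x_i-\mathrm iy_i$ with $x_i,y_i$ real. Substituting $L_{ij}=\tau_{ij}/(\bar z_iz_j)$ gives
$$b_{ij}=(x_i+x_j)\operatorname{Re}\tau_{ij}-(y_i-y_j)\operatorname{Im}\tau_{ij}.$$
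We can therefore compute the quantities on the left below. Their values on the ideal data appear on the right.
$$\begin{aligned}
x_i&=a_i/|z_i|^2,\\
Y_i&:=|z_i|^{-2}-x_i^2&&=y_i^2,\\
T_{ij}&:=|z_i|^2|z_j|^2|L_{ij}|^2-(\operatorname{Re}\tau_{ij})^2&&=(\operatorname{Im}\tau_{ij})^2,\\
c_{ij}&:=(x_i+x_j)\operatorname{Re}\tau_{ij}-b_{ij}&&=(y_i-y_j)\operatorname{Im}\tau_{ij},\\
G_{ij}&:=\tfrac12\bigl(Y_i+Y_j-c_{ij}^2/T_{ij}\bigr)&&=y_iy_j.
\end{aligned}\tag{10}$$
Next, set
$$y_2=\sqrt{Y_2},\quad y_j=\frac{G_{2j}}{y_2}\ \ (j\ge3),\quad\operatorname{Im}\tau_{ij}=\frac{c_{ij}}{y_i-y_j},\quad z_i=\frac1{x_i-\mathrm iy_i},\quad L_{ij}=\frac{\tau_{ij}}{\bar z_iz_j}.\tag{11}$$
Provided that no denominator vanishes, the ideal data yield $L$ if the true $y_2$ is positive, and $\bar L$ if it is negative.

To choose between these, consider the function $\Phi=G_{23}^2-Y_2Y_3$ of the data. It vanishes on the ideal data. A direct calculation of $[X,L]$ shows that the second term of $X$ shifts $(a_2,a_3,b_{23})$ by
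$$\kappa\operatorname{Im}(L_{23})\cdot(1,\,-1,\,L_{33}-L_{22}).\tag{12}$$
So the measured value of $\Phi$ will reveal the sign of $\operatorname{Im}L_{23}$, once we compare it with
$$\Phi'=\frac{\partial\Phi}{\partial a_2}-\frac{\partial\Phi}{\partial a_3}+(L_{33}-L_{22})\frac{\partial\Phi}{\partial b_{23}}.$$

> **Algorithm 1: Tomography from two random bases**
>
> **Input:** Copies of $|\Psi\rangle$ and parameters $\kappa,\delta\in(0,1)$.
>
> **Output:** An $m\times n$ matrix $\hat A$ with orthonormal columns.
>
> 1. Set $\eta=\kappa^2/m$ and $\gamma=\eta\kappa^2$. Draw a Haar-random $V$.
> 2. Measure $O(\log(m/\delta)/\gamma^2)$ copies in each of the bases $V$ and $e^{\eta X}V$. Estimate the one-, two-, and three-mode correlations by their empirical frequencies.
> 3. From the first basis, estimate the diagonal of $L$, the squared magnitudes of its entries, and each $\operatorname{Re}\tau_{ij}$.
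> 4. Estimate $a_i$ and $b_{ij}$ by the changes in $L_{ii}$ and $|L_{ij}|^2$ between the two bases, divided by $2\eta$.
> 5. Evaluate (10) and (11) on these estimates to obtain a Hermitian matrix $\hat L$. If an operation is undefined, return an arbitrary state.
> 6. Evaluate $\Phi$ and $\Phi'$ on the estimates. If their product and $\operatorname{Im}\hat L_{23}$ have opposite signs, conjugate every entry of $\hat L$.
> 7. Return the top $n$ eigenvectors of $V^\dagger\hat LV$.

## 6 Error Analysis

Whatever the input state, $L$ is a uniformly random rank-$n$ projector. We first use this to keep the denominators in our formulas away from zero. We then bound the error of the output.

**Lemma 6.1.** *Let $p$ be a fixed real polynomial of degree $r\ge1$ in the nine real coordinates of a $3\times3$ Hermitian matrix. Let $3\le n\le m-3$, and let $B$ be a specified $3\times3$ principal submatrix of $L$. Then $\Pr[|p(B)|\le\rho]=O(m^9\rho^{1/r})$.*

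*Proof.* The matrix $B$ follows the Jacobi ensemble [Col05]. That is, its density $f$ on the convex body $\Omega=\{0\preceq B\preceq I\}$ is proportional to
$$\det(B)^{n-3}\det(I-B)^{m-n-3}.$$
Fix $B_0\in\Omega$. On the set $(1-\frac1m)B_0+\frac1m\Omega$, we have $B\succeq(1-\frac1m)B_0$ and $I-B\succeq(1-\frac1m)(I-B_0)$. Hence $f\ge e^{-3}f(B_0)$ there. This set has volume $m^{-9}\operatorname{vol}\Omega$, so $f(B_0)=O(m^9)$.

By the Carbery–Wright inequality [CW01], the set $\{B\in\Omega:|p(B)|\le\rho\}$ has volume $O(\rho^{1/r})$. Multiplying the two bounds proves the lemma. ∎

*Proof of Theorem 1.2.* Consider the ideal values of
$$|z_i|^2,\quad\operatorname{Im}\tau_{ij},\quad y_2,\quad y_i-y_j,\quad\operatorname{Im}L_{23},\quad\Phi'.\tag{13}$$
Each is a rational function of a $3\times3$ principal submatrix of $L$, drawn from a finite list that does not depend on $m$ or $n$.

None of these functions is identically zero. This is clear except for $\Phi'$. The three partial derivatives defining $\Phi'$ depend only on off-diagonal entries, and the coefficient of $L_{33}-L_{22}$ is
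$$\frac{\partial\Phi}{\partial b_{23}}=\frac{2G_{23}c_{23}}{T_{23}}=\frac{2y_2y_3(y_2-y_3)}{\operatorname{Im}\tau_{23}}\not\equiv0.$$

Apply Lemma 6.1 to the $O(m^2)$ numerators and denominators, all of which are bounded above on $\Omega$. With probability at least $1-\delta/2$, every quantity in (13) has magnitude between $(\delta/m)^{C}$ and $(m/\delta)^{C}$, for an absolute constant $C$. Assume that this holds.

Each entry in step 5, as well as $\Phi$ and $\Phi'$, is computed from $O(1)$ data values by $O(1)$ arithmetic operations and at most one square root. The bounds on (13) keep every divisor and radicand inverse-polynomially far from zero. Consequently, there is a fixed $\Gamma=(m/\delta)^{O(1)}$ with two properties:

- Within entrywise distance $1/\Gamma$ of the ideal data, these functions are smooth, with first and second partial derivatives bounded by $\Gamma$.
- The ideal values satisfy $|\Phi'|\ge1/\Gamma$ and $|\operatorname{Im}L_{23}|\ge1/\Gamma$.

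Set $\kappa=c\,\epsilon^2/(m^2\Gamma^3)$ for a sufficiently small constant $c>0$, where we may assume $\epsilon\le1$.

By Hoeffding's inequality and a union bound, all estimates in step 2 have error at most $\gamma$, except with probability $\delta/2$. The estimates in step 3 then have error $O(\gamma)=O(\kappa^2)$. Since $\|X\|_2\le\sqrt m+1$, the difference quotients in step 4 differ from the derivatives along $[X,L]$ by
$$O(\eta m+\gamma/\eta)=O(\kappa^2).$$
Those derivatives differ from the ideal $a_i,b_{ij}$ by $O(\kappa)$. Hence step 5 produces a matrix within $O(\Gamma\kappa)$, entrywise, of either $L$ or $\bar L$.

By (12) and Taylor's theorem, the values computed in step 6 are
$$\hat\Phi=\kappa\operatorname{Im}(L_{23})\,\Phi'+O(\Gamma\kappa^2),\qquad\hat\Phi'=\Phi'+O(\Gamma\kappa).$$
The leading terms have magnitudes at least $\kappa/\Gamma^2$ and $1/\Gamma$, so they dominate the errors. Thus $\hat\Phi\hat\Phi'$ has the sign of $\operatorname{Im}L_{23}$. Since $|\operatorname{Im}L_{23}|$ also exceeds the error in $\hat L_{23}$, step 6 makes the correct choice. After it,
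$$\|V^\dagger\hat LV-K\|_2=O(m\Gamma\kappa).$$

We finish as in [AG23]. By Weyl's inequality, rounding to the top $n$ eigenvectors at most doubles this error. By [AG23, Theorem 4.3], two $n$-fermion states with kernel matrices $K$ and $\hat A\hat A^\dagger$ have trace distance at most $\sqrt{n\|\hat A\hat A^\dagger-K\|_2}$. This is $O(\sqrt{nm\Gamma\kappa})$, which is at most $\epsilon$ when $c$ is small enough. Finally, $1/\gamma=m/\kappa^4$, so the numbers of copies and arithmetic operations are polynomial in $m$, $1/\epsilon$, and $1/\delta$. ∎

## 7 Open Problems

Our results leave the following questions open.

1. **Two fermions.** Is the minimum number of bases three or four when $n=2$? Here the quantity in (8) is exactly zero, so our count cannot exclude isolated solutions $(\Delta,P)$. Topology may decide the answer, as it does for one particle.

2. **Efficient learning from three fixed bases.** Is there a triple from which every state can be learned with polynomially many copies, or in polynomial time? Our proof uses an exact classification of equivalent matrices and gives no such bound.

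3. **The cost of using few bases.** The polynomial in Theorem 1.2 is large, in part because the two bases are so close. Can two well-separated random bases match the copy complexity of unrestricted measurements?

We have not tried to optimize the condition $m\ge50$, which comes from nearly complementary pairs. It would also be interesting to find the minimum number of bases for mixed Gaussian states, and for Gaussian states without a definite particle number.
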